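# Copies per Example in Learning Parametric Quantum Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Ye and Deng showed that polynomially many pairs of pure states suffice to learn polynomial-size $n$-qubit circuits under the trace-distance loss, whatever the distribution of the pairs. Their learner uses exact values of the loss. We determine what happens when it holds only $k$ copies of each pair. Let $T=n^c$ for their concept class and $T=n^{c+1}$ for their variational circuit, where $c\ge1$. Let $\epsilon$ be the allowed excess risk, let $\eta$ bound the risk of the best circuit, and put $k_*=\min(\eta,\epsilon)/\epsilon^2$. We take $n$ large, the confidence constant, and $\epsilon$ small but at least $1/\mathrm{poly}(n)$. If $k$ is below a constant multiple of $k_*$, no number of examples suffices. If $k$ is above a larger multiple, the worst-case number of examples is
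$$\Theta\Big(\frac{T\ln n}{\epsilon^2}\Big[\epsilon+\eta+\frac1k\,e^{\Theta(k_*^2/k)}\Big]\Big).$$
Even when the inputs are classical and determine their labels, single-copy agnostic learning needs $2^{\Omega(n)}$ examples. This answers a question of Chung and Lin about pure-state outputs.

## 1. Introduction

Learning a quantum process from examples of its behavior is a basic task of quantum machine learning. It differs from the classical task in that a training example is disturbed when it is read, and cannot be duplicated. A quantum training set therefore has two sizes: the number of independent examples, and the number of copies of each.

Within the PAC model [2], most attention has gone to the first. Cai, Ye and Deng [1] built a variational circuit with $O(n^{c+1})$ gates that represents every circuit with $n^c$ gates. They proved that minimizing its empirical trace-distance risk on $O(n^{c+1}\epsilon^{-2}\ln(n/\epsilon))$ examples gives excess risk $\epsilon$, for every distribution of pure input–output pairs. Bounds nearly linear in the gate count are now known in many settings [3, 4]. For classical inputs and one copy of each label, Chung and Lin [5] treated noiseless data and left open whether pure labels permit sample-efficient agnostic learning. In the same model, Fanizza, Quek and Rosati [6] came within a factor three of the optimal risk. These works do not say how many copies the guarantee of Ref. [1] requires.

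In this paper we answer that question for the two circuit classes of Ref. [1], at every noise level. We prove two main theorems: 1) a lower bound, which is infinite below a threshold on the number of copies; 2) an upper bound above the threshold. For small $\epsilon\ge1/\mathrm{poly}(n)$, they match up to constants in the threshold, the prefactor and the exponent. In particular, agnostic learning becomes possible at $\Theta(1/\epsilon)$ copies per example, but it then needs a number of examples exponential in $1/\epsilon$. The sample size of Ref. [1] is optimal for its variational circuit, logarithm included, and reaching it takes $\Theta(\epsilon^{-2}/\ln(1/\epsilon))$ copies per example.

## 2. Results

### 2.1 Notations and setting

Fix constants $b\ge2$ and $c,M\ge1$. The class $\mathcal C$ consists of the $n$-qubit circuits with at most $n^c$ gates, each on at most $b$ qubits. The class $\mathcal F$ consists of the circuits with $Mn^c$ independently tuned layers $B_n\cdots B_2$. The block $B_i$ applies arbitrary one-qubit gates to qubits $1$ and $i$, then $\mathrm{CNOT}_{1i}$, then two more such gates, then $\mathrm{CNOT}_{1i}$ again. Throughout,
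$$(\mathcal H,T)=(\mathcal C,\,n^c)\quad\text{or}\quad(\mathcal F,\,n^{c+1}).$$
All constants depend at most on $b,c,M$. The constant $C$ may change from line to line.

The loss is the trace distance $\mathcal L(y,y')=\sqrt{1-|\langle y|y'\rangle|^2}$. For a distribution $P$ on pairs of pure states, put
$$R(U)=\mathbb E_{(x,y)\sim P}\,\mathcal L(Ux,y),\qquad R^*=\min_{U\in\mathcal H}R(U).$$
A *$k$-copy learner* with $m$ examples receives $\rho_P^{\otimes m}$, where
$$\rho_P=\mathbb E_{(x,y)\sim P}\;|x\rangle\langle x|^{\otimes k}\otimes|y\rangle\langle y|^{\otimes k}.$$
It performs any joint measurement and outputs a description of a unitary $\hat U$. Our lower bounds allow any $\hat U$, while our learners return $\hat U\in\mathcal H$.

**Definition 1.** For $\eta\in[0,1]$, the sample complexity $\nu_k(\epsilon,\eta)$ is the least $m$ for which some $k$-copy learner satisfies
$$\mathbb P\big(R(\hat U)\le R^*+\epsilon\big)\ge3/4$$
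for every $P$ with $R^*\le\eta$. It is infinite if there is no such $m$.

The case $\eta=0$ describes noiseless labels. The case $\eta=1$ is the agnostic requirement in Definition 1 of Ref. [1]. The relevant scale for $k$ will be
$$k_*=\min(\eta,\epsilon)/\epsilon^2 .$$

### 2.2 A family of hard distributions

The obstacle is that $\rho_P$ does not determine the risk. Write $|\theta\rangle=\cos\frac\theta2|0\rangle+\sin\frac\theta2|1\rangle$, so that $Z|\theta\rangle=|-\theta\rangle$ and $\mathcal L(|\theta\rangle,|-\theta\rangle)=|\sin\theta|$.

As an example, give weight $1$ to the pairs $(|\pm\tau\rangle,|\pm\tau\rangle)$ and weight $\sin^2\tau$ to the pairs $(|\pm\frac\pi2\rangle,|\mp\frac\pi2\rangle)$, and normalize. For small $\tau$, the identity has risk about $\tau^2$ and $Z$ has risk about $\tau$. Applying $Z$ to every label exchanges these risks, but for $k=1$ it leaves $\rho_P$ unchanged.

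To extend this cancellation to many copies, fix a real even Schwartz function $V_1$ with $\int V_1(\theta)e^{i\xi\theta}d\theta=1$ for $|\xi|\le1$. Put
$$K_0=1+\int\big(|V_1|+|V_1'|+(1+|\theta|)|V_1''|\big)\,d\theta .$$
For a bandwidth $\omega\ge0$, let $V(\theta)=\omega V_1(\omega\theta)$. Finally, let
$$\Phi_\pm(\theta)=|\theta\rangle\langle\theta|^{\otimes k}\otimes|\pm\theta\rangle\langle\pm\theta|^{\otimes k}.$$

**Theorem 1.** *There is a constant $a>0$ such that the following holds for all large $n$, all $0<\epsilon\le a$, all $\eta\in[0,1]$ and all $k\ge1$. If $k\le ak_*$, then $\nu_k(\epsilon,\eta)=\infty$. In every case,*
$$\nu_k(\epsilon,\eta)\ \ge\ a\,\frac{T\ln n}{\epsilon^2}\Big(\epsilon+\eta+\frac1k\,e^{ak_*^2/k}\Big).$$
*The bound given by the terms $\epsilon+\eta$ holds even for learners that receive classical descriptions of the examples.*

*Proof.* The idea is to hide $d=\Omega(T\ln n)$ independent signs in the distribution. Each sign chooses between $I$ and $Z$ on a target qubit. A successful learner must correlate with these signs, while a small amount of noise cancels most of their effect on $\rho_P$.

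*Step 1: reduction to recovering signs.* Take the states $\chi_1,\dots,\chi_d$ and the circuits $U_f$, $f\in\{\pm1\}^d$, from Proposition 1 in Appendix A, with $W=I$. Thus $U_f|\chi_i,\theta\rangle=|\chi_i,f_i\theta\rangle$. Unused qubits stay in $|0\rangle$.

Let $\alpha,\alpha'$ be measures on $\mathbb R$ of combined mass at most one. To sample from $P_f$, choose $i$ uniformly and output

- $(|\chi_i,\theta\rangle,|\chi_i,f_i\theta\rangle)$ with weight $\alpha(d\theta)$;
- $(|\chi_i,\theta\rangle,|\chi_i,-f_i\theta\rangle)$ with weight $\alpha'(d\theta)$;
- $(|\chi_i,0\rangle,|\chi_i,0\rangle)$ with the remaining weight.

Put $\sigma=\alpha-\alpha'$ and suppose that
$$\int|\sin\theta|\,d\alpha'\le\eta,\qquad \Delta:=\int|\sin\theta|\,d\sigma\ge4\epsilon,\qquad \Delta':=\int|\sin\theta|\,d|\sigma|\le2\Delta. \tag{1}$$
The first integral equals $R(U_f)$, so $R^*\le\eta$.

For any $U$, let $u_i^\pm(\theta)=\mathcal L(U|\chi_i,\theta\rangle,|\chi_i,\pm\theta\rangle)$. The triangle inequality gives $|u_i^+-u_i^-|\le|\sin\theta|\le u_i^++u_i^-$. Define
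$$\hat f_i=\frac1{\Delta'}\int(u_i^--u_i^+)\,d\sigma\in[-1,1],\qquad \zeta=\frac1d\sum_if_i\hat f_i .$$
The vector $\hat f$ depends only on $U$. Conditioned on $i$, the risk of $U$ is at least
$$\frac12\int(u_i^++u_i^-)\,d(\alpha+\alpha')-\frac{\Delta'}2f_i\hat f_i .$$
Hence $R(U)-R(U_f)\ge(\Delta-\Delta'\zeta)/2$. By (1), success implies $\zeta\ge1/4$.

Let $D$ be the largest trace distance between the full training states of two vectors $f$ that differ in one place. For uniform $f$, Proposition 2 in Appendix B bounds the success probability by $16(1/d+D)$. When $d\ge64$, a successful learner therefore needs
$$D\ge1/32. \tag{2}$$

*Step 2: the terms $\epsilon+\eta$.* Let $\alpha$ and $\alpha'$ be atoms at $\pi/2$, of masses $\eta/4+4\epsilon$ and $\eta/4$. Then (1) holds. For neighboring $f$, the classical distributions $P_f$ have Bhattacharyya coefficient $1-\gamma$, where
$$\gamma=\frac1d\Big(\sqrt{\eta/4+4\epsilon}-\sqrt{\eta/4}\Big)^2\le\frac{64\epsilon^2}{d(\eta+\epsilon)}.$$
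Thus $D^2\le1-(1-\gamma)^{2m}\le2m\gamma$, even for classical descriptions. By (2), $m\ge2^{-17}d(\eta+\epsilon)/\epsilon^2$.

*Step 3: the last term.* Set $\tau=16\epsilon\le1$ and $\omega=k_*/(256K_0)$, so that $\tau\omega\le1/(16K_0)$. Let
$$g(\theta)=V(\theta+\tau)+V(\theta-\tau)-2V(\theta)=\int_{-\tau}^{\tau}(\tau-|u|)\,V''(\theta+u)\,du .$$
The integral formula gives
$$\int|g|\le K_0\tau^2\omega^2\le1,\qquad \int|\theta g(\theta)|\,d\theta\le K_0\tau^2\omega=\min(\eta,\epsilon).$$
Let $\alpha$ and $\alpha'$ be the positive and negative parts of
$$\sigma=\tfrac14\big(\delta_\tau+\delta_{-\tau}-g(\theta)\,d\theta\big).$$
Their combined mass is at most $3/4$, and $\int|\sin\theta|\,d\alpha'\le\eta/4$. Both $\Delta$ and $\Delta'$ lie within $\epsilon/4$ of $\frac12\sin\tau\ge6\epsilon$. So (1) holds.

Put $\Phi=\Phi_+-\Phi_-$ and $\Psi=\Phi-V*\Phi$. Changing one sign of $f$ changes $\rho_{P_f}$ by $d^{-1}\|\int\Phi\,d\sigma\|_1$ in trace norm. Since $\Phi(0)=0$ and $V$ is even,
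$$4\int\Phi\,d\sigma=\Psi(\tau)+\Psi(-\tau)-2\Psi(0).$$
The right side has trace norm at most $\tau^2\sup_\theta\|\Psi''(\theta)\|_1$. Proposition 3 and subadditivity over the $m$ examples give
$$D\le C\,\frac md\,k\epsilon^2e^{-\omega^2/(16k)},$$
and $D=0$ if $\omega\ge2k$. By (2), learning is impossible in the latter case, and in general
$$m\ge \frac{d\,e^{\omega^2/(16k)}}{Ck\epsilon^2}.$$
Averaging this with the bound of Step 2 proves the theorem. ∎

### 2.3 PAC learnability above the threshold

A matching learner faces two difficulties. It may have too few copies to estimate the loss of even one example to accuracy $\epsilon$. Moreover, the measurements that test different circuits do not commute.

**Theorem 2.** *There is a constant $A$ such that, for $n\ge2$, $0<\epsilon\le1/2$, $\eta\in[0,1]$ and $k\ge\max(1,Ak_*)$,*
$$\nu_k(\epsilon,\eta)\ \le\ A\,\frac{T\ln(n/\epsilon)}{\epsilon^2}\Big(\epsilon+\eta+\frac1k\,e^{Ak_*^2/k}\Big).$$

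*Proof.* We replace the loss by the expectation of an observable on $k$ copies. This expectation never underestimates the loss by much, and it overestimates the risk of a good circuit only slightly. One joint measurement then selects a circuit from a finite net.

Let $A_0\ge1$ be a large constant, assume $k\ge A_0k_*$, and set
$$\gamma=\epsilon/16,\qquad L=\max\big(1,\lceil A_0^2k_*^2/k\rceil\big)\le k,\qquad h=(kL)^{-1/2}.$$
Then $hk_*\le1/A_0$. This says $h\eta\le\epsilon^2/A_0$ when $\eta\le\epsilon$, and $h\le\epsilon/A_0$ otherwise. In both cases,
$$h\min(h,\eta)\le\epsilon^2/A_0. \tag{3}$$

Take an $(\epsilon^2/A_0)$-net of $\mathcal H$ in operator norm, up to global phase. Enumerating the gate positions and rounding each gate to accuracy $\epsilon^2/(CA_0T)$ gives a net of size $N$ with $\ln N\le CT\ln(n/\epsilon)$. It contains some $U_0$ with $R(U_0)\le R^*+\epsilon^2/A_0$.

Let $O_U$ and $\Gamma$ be as in Proposition 4 of Appendix C, and put $\tilde R(U)=\operatorname{tr}\rho_PO_U$. Averaging that proposition over $P$ gives
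$$R(U)\le\tilde R(U)+\gamma,\qquad \operatorname{tr}\rho_PO_U^2\le\Gamma\tilde R(U).$$
By (3) and $h\le1$, it also gives, for large enough $A_0$,
$$\tilde R(U_0)\le R(U_0)+\frac{Ch}\gamma\min\big(h,R(U_0)\big)\le R^*+\gamma .$$

Apply Proposition 5 to the observables $O_U/\Gamma$, with $U$ in the net and
$$\beta=\frac{\gamma}{4(\eta+\epsilon)},\qquad m=\Big\lceil\frac{\Gamma(1+\ln N)}{\beta\gamma}\Big\rceil .$$
The output satisfies
$$(1-2\beta)\,\mathbb E\tilde R(\hat U)\le R^*+2\gamma\le\eta+\epsilon .$$
Therefore $2\beta\,\mathbb E\tilde R(\hat U)\le\gamma$, and so $\mathbb ER(\hat U)\le R^*+4\gamma=R^*+\epsilon/4$. The excess risk is nonnegative because $\hat U\in\mathcal H$. Markov's inequality gives success probability at least $3/4$.

It remains to bound $m$. Put $u=\eta+\epsilon\le2$. If $\eta\le\epsilon$, then $uh^2/\gamma\le32/k$. Otherwise $h\le\epsilon$, and $h^2/\gamma\le16/\sqrt k$. In either case,
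$$\Gamma u\le C\Big(u+\frac{9^Lu}{\sqrt k}+\frac{9^L}k\Big)\le C\Big(u+\frac{81^L}k\Big),$$
where we used $9^Lu/\sqrt k\le u^2+81^L/k$. Since $m\le C\Gamma u(1+\ln N)/\epsilon^2$ and $L\le1+A_0^2k_*^2/k$, the theorem follows. ∎

For large $n$ and $1/\mathrm{poly}(n)\le\epsilon\le a$, the two theorems give the following picture of the agnostic case $\eta=1$.

| Copies per example | Examples needed |
|---|---|
| $k\le a/\epsilon$ | no number suffices |
| $k=\lceil A/\epsilon\rceil$ | $T\ln n\cdot e^{\Theta(1/\epsilon)}$ |
| $k\ge A\epsilon^{-2}/\ln(1/\epsilon)$ | $\Theta(T\ln n/\epsilon^2)$ |

The condition in the last row is also necessary up to a constant, since that sample size forces $e^{a/(k\epsilon^2)}=O(k)$. For noiseless labels there is no threshold, and
$$\nu_k(\epsilon,0)=\Theta\Big(T\ln n\Big[\frac1\epsilon+\frac1{k\epsilon^2}\Big]\Big).$$

The threshold itself needs no lower bound on $\epsilon$. Solving it for $\epsilon$ shows that, with unlimited examples, the best excess risk that can be guaranteed is
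$$\Theta\big(\min\{1/k,\ \sqrt{\eta/k}\}\big). \tag{4}$$
Letting $\eta\to0$, we see that no learner with fixed $k$ comes within any constant factor of $R^*$, even as $m\to\infty$.

### 2.4 Classical inputs and unequal numbers of copies

The distributions in Theorem 1 use unknown quantum inputs. In the agnostic case, hardness persists when the inputs are classical, even if each input always receives the same label.

**Theorem 3.** *There is a constant $a>0$ such that the following holds for large $n$ and $2^{-n/4}\le\epsilon\le a$. Suppose that a $k$-copy learner has excess risk at most $\epsilon$, with probability at least $3/4$, whenever $x$ is a computational basis state and the pure state $y$ is a function of $x$. Then*
$$m\ge a\min\big\{2^{n/4},\ T\ln n\cdot e^{a/(k\epsilon^2)}\big\}.$$
*If $k\le a/\epsilon$, then $m\ge a2^{n/4}$.*

*Proof.* We use a first difference in place of the second difference of Step 3, and let the unused input bits determine the noise. Assume $m\le a2^{n/4}$, with $a\le1/64$.

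Set $\tau=64\epsilon$, $\omega=1/(2K_0\tau)$ and $g(\theta)=V(\theta-\tau)-V(\theta+\tau)$. Then $\int g=0$ and $\int|g|\le1$. So the positive and negative parts $g_\pm$ have a common mass $\gamma\le1/2$. Define probability measures
$$\mu_\pm=\frac{\delta_{\pm\tau}+g_\mp(\theta)\,d\theta}{1+\gamma}.$$
With $\Psi=\Phi_+-V*\Phi_+$, we have $(1+\gamma)\int\Phi_+\,d(\mu_+-\mu_-)=\Psi(\tau)-\Psi(-\tau)$. Proposition 3 and a partial trace give
$$\Big\|\int|\theta\rangle\langle\theta|^{\otimes k}\,d(\mu_+-\mu_-)\Big\|_1\le Ce^{-\omega^2/(16k)}, \tag{5}$$
and the left side vanishes if $\omega\ge2k$.

Use Proposition 1 with $W|0\rangle=|\tau\rangle$. The inputs are uniform over the $N\ge2^{n/2}$ basis states $x=|\chi_i,0,r\rangle$, where $r$ ranges over the strings on the unused qubits. Thus $U_fx=|\chi_i,f_i\tau,r\rangle$. Choose $f$ uniformly. Independently for each $x$, draw $\theta_x\sim\mu_{f_i}$ and fix its label to be $|\chi_i,\theta_x,r\rangle$. We bound the success probability averaged over these choices.

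Let $u_x^\pm=\mathcal L(\hat Ux,|\chi_i,\pm\tau,r\rangle)$ and $\hat f_i=\mathbb E_r(u_x^--u_x^+)/\sin\tau$, and define $\zeta$ as before. The average $\bar u$ of $u_x:=\mathcal L(\hat Ux,U_fx)$ is at least $\frac12(1-\zeta)\sin\tau$. Hence $\zeta<1/4$ implies $\bar u\ge18\epsilon$.

Unless an input repeats, the training data coincide with data in which every example receives a fresh angle. Let $D$ be the neighbor distance for such data. Proposition 2 gives
$$\mathbb P(\zeta\ge1/4)\le16(1/d+D)+m^2/N .$$

Now put $s_x=1$ if $\theta_x=f_i\tau$, and $s_x=-1$ otherwise. By the triangle inequality,
$$R(\hat U)-R(U_f)\ge \frac1N\sum_xs_xu_x .$$
Condition on $f$, the sampled examples and $\hat U$. The signs at unsampled inputs remain independent, with means at least $1/3$. The right side thus has mean at least $\bar u/3-2m/N\ge\bar u/3-\epsilon$ and variance at most $\bar u/N$. If $\bar u\ge18\epsilon$, Chebyshev's inequality shows that it is at most $\epsilon$ with probability at most $2/(N\epsilon)$.

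The success probability is therefore at most $16(1/d+D)+a^2+2^{1-n/4}$. For large $n$ this forces $D\ge1/32$. Since $D$ is at most $m/d$ times the left side of (5), both claims follow. ∎

Our last result concerns the total number $km$ of copies. By Theorems 1 and 2, for $\eta=1$ and $1/\mathrm{poly}(n)\le\epsilon\le a$,
$$\min_k\,k\,\nu_k(\epsilon,1)=\Theta\Big(\frac{T\ln n}{\epsilon^4\ln(1/\epsilon)}\Big).$$
The fourth power comes from giving every example the same number of copies.

**Theorem 4.** *Let $0<\epsilon\le1/2$, and let the learner choose in advance how many copies of each example it receives. Then $O(T\epsilon^{-2}\ln(n/\epsilon)\ln(1/\epsilon))$ examples, with an expected $O(\ln(1/\epsilon))$ copies each, give excess risk at most $\epsilon$ with probability at least $3/4$, for every $P$.*

*Proof.* We sample one term of the series (6) in Appendix C for each example, and use the notation $w_j,\Sigma_j$ introduced there. Choose $J=O(\epsilon^{-2})$ with $\sum_{j>J}w_j\le\epsilon/8$. Request $j\le J$ copies with probability $\pi_j\propto j^{-2}$, and keep $j$ in a classical register. The mean of $j$ is $O(\ln(1/\epsilon))$.

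The observable $\bigoplus_j(w_j/\pi_j)(I-\Sigma_1\cdots\Sigma_j)$ has mean between $R(U)-\epsilon/8$ and $R(U)$. Its norm is at most $\Gamma=C/\epsilon$. Its second moment is at most $4\sum_{j\le J}w_j^2/\pi_j\le v$, for some $v=O(\ln(1/\epsilon))$ that we may take to be at least $\epsilon\Gamma$.

Divide these observables by $\Gamma$ and apply Proposition 5 on an $(\epsilon/16)$-net of size $N$, with $\beta=\epsilon\Gamma/(64v)$. The expected excess risk is at most
$$\frac\epsilon8+\frac\epsilon{16}+\frac\epsilon{32}+\frac{64v(1+\ln N)}{\epsilon m}.$$
This is at most $\epsilon/4$ for the stated $m$, and Markov's inequality finishes the proof. ∎

We now compare these results with earlier work. First, the bound of Ref. [1] remains valid as a statement about exact empirical risk minimization. Theorem 1 shows that it is optimal for $\mathcal F$ at constant confidence and $1/\mathrm{poly}(n)\le\epsilon\le a$, and that no measurement achieves its guarantee with $k\le a/\epsilon$.

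Second, the agnostic lower bound of Ref. [5] uses mixed labels. The proof of Theorem 3 compares the learner only with the $2^{\mathrm{poly}(n)}$ circuits $U_f$, so it applies to a finite class. With $k=1$ and constant $\epsilon$, it answers the pure-state question of that paper in the negative. Equation (4) shows that the factor three of Ref. [6] has no counterpart for quantum inputs.

Third, the trace distance of one pure pair can be estimated from $\Theta(\epsilon^{-2})$ copies [8], and the best of $N$ bounded observables can be selected with expected error $O(\sqrt{\ln N/m})$ [7, Theorem A.2]. Together these give an agnostic learner when $k=\tilde\Theta(\epsilon^{-2})$. Theorem 2 reaches down to the threshold. Its dependence on $\eta$ and $k$ uses the second-moment form of selection in Proposition 5.

Finally, the scales $1/k$ and $1/\sqrt{k\ln m}$ occur classically in estimating a population of coin biases from $k$ tosses of each coin [9, 10]. We take the pairing of moment matching with polynomial approximation from that literature. Moment hierarchies of quantum ensembles are studied in Ref. [11]. Step 2 of Theorem 1 is the classical lower-bound argument [12].

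## 3. Discussion

Our bounds concern information only, and we do not claim that the measurement in Theorem 2 can be performed in polynomial time. The lower bounds are worst-case statements. They use noise designed against the learner, and they do not obstruct learning from noiseless labels.

Some quantitative questions remain open. We have not located the threshold inside the window $ak_*<k<Ak_*$, nor found the constant in the exponent. When $\epsilon$ is smaller than every inverse polynomial, the factors $\ln n$ and $\ln(n/\epsilon)$ also differ.

In summary, for the circuit classes and the loss of Ref. [1], additional examples can replace additional copies only down to $\Theta(\min(\eta,\epsilon)/\epsilon^2)$ copies per example. Above this threshold, the cost of having few copies is governed by the factor $e^{\Theta(k_*^2/k)}/k$. Below it, the training data do not contain the information needed to learn.

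## Appendix A. Storing signs in $\mathcal C$ and $\mathcal F$

Equalities of circuits are understood up to a global phase.

**Lemma 1** ([1], Lemma 1 and Propositions 1–2). *A unitary on $u$ qubits is a product of $O(u^24^u)$ one-qubit gates and CNOT gates. Each such gate, in any position, is represented by $O(1)$ layers $B_n\cdots B_2$. A layer can also represent the identity.*

**Proposition 1.** *For large $n$, there are $d=\Omega(T\ln n)$ distinct basis states $\chi_i$ of a register of at most $n/2$ qubits, and a further target qubit, with the following property. For every $f\in\{\pm1\}^d$ and every one-qubit unitary $W$, some $U_f\in\mathcal H$ acts trivially on the remaining qubits and satisfies*
$$U_f|\chi_i\rangle|\phi\rangle=|\chi_i\rangle\,Z^{(1-f_i)/2}\,W|\phi\rangle\qquad\text{for all } i,\phi .$$

*Proof.* We apply $W$ first, so it remains to apply the correct power of $Z$. Let $\kappa>0$ be a small constant and $J=\lfloor\kappa n^c\rfloor$. Encode an address $j\in[J]$ by $\lceil2c\rceil$ digits in base $\lceil\sqrt n\rceil$, each in one-hot form. This uses $O(\sqrt n)$ qubits. The condition that the address equals $j$ is then an AND of $O(1)$ qubits.

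*The class $\mathcal C$.* Let $\ell=\lfloor\frac12\log_2n\rfloor$, and allocate one qubit to each string $w\in\{0,1\}^\ell$. For $l\in[\ell]$, the state $\chi_{j,l}$ has address $j$ and holds the bit $w_l$ in qubit $w$. Given $f$, define strings $w(j)$ by $w(j)_l=(1-f_{j,l})/2$. For each $j$, apply $Z$ to the target, controlled on the address being $j$ and on qubit $w(j)$. This takes $O(J)$ two-qubit gates, which is within the budget for small $\kappa$. Here $d=J\ell$.

*The class $\mathcal F$.* The wiring is now fixed, so we store $\Theta(\ln n)$ bits per angle. To read them exactly we use disjoint recovery sets, as in codes for private information retrieval [13].

One layer can apply arbitrary controlled phases from qubit $1$ to all other qubits. Indeed, placing $R_z(\vartheta/2)$ and then $R_z(-\vartheta/2)$ on qubit $i$ makes $B_i$ a controlled $R_z(\vartheta)$. A phase gate on qubit $1$ turns this into $\mathrm{diag}(1,1,1,e^{\mathrm i\vartheta})$.

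Choose a prime $q\in[n^{1/10},2n^{1/10}]$. Allocate $E=\lfloor\kappa n/q^2\rfloor$ data blocks and one scratch block. Each block has $2q^2$ qubits, one for each point and each non-vertical line of $\mathbb F_q^2$. The indices are the tuples
$$(j,e,p,l)\in[J]\times[E]\times\mathbb F_q^2\times[\lfloor\log_2q\rfloor],$$
so $d=\Theta(n^{c+1}\ln n)$. The corresponding state holds $j$ as above, $e$ in one-hot form, and $p,l$ in binary. It holds zeros in qubit $1$, in all blocks, and in a counter of $\lceil\log_2q\rceil$ qubits. The register has at most $2\kappa n+o(n)$ qubits.

Let $s_{j,e}(p)<q$ be the integer whose binary digits are $(1-f_{j,e,p,l})/2$. For address $j$, give the point $p$ of block $e$ the weight $-s_{j,e}(p)$. Give each line the sum of $s_{j,e}$ over its points. For $0\le t<q$, let the pattern $v(p,t)$ mark the lines through $p$ with slopes $0,\dots,t-1$, together with all their points other than $p$. These lines meet only at $p$, so the marked weights add up to $t\,s_{j,e}(p)$.

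Let $G$ be the fixed circuit that performs three steps:

1. It applies the Fourier transform over $\mathbb Z_q$ to the counter.
2. It XORs $v(p,t)$ into the scratch block, where $t$ is the counter value.
3. It XORs the scratch block into data block $e$.

By Lemma 1, applied to each scratch bit separately, the first two steps take $O(q^8\ln^2q)=o(n)$ gates. The third takes at most $2\kappa n$ Toffoli gates.

Let $D_f$ do the following for each $j$. It XORs the condition "the address is $j$" into qubit $1$. In one layer, it applies to every data qubit a controlled phase of angle $2\pi/q$ times its weight. It then restores qubit $1$. In total $D_f$ takes $O(J)$ layers, as does its inverse.

After $G$, the branch with counter value $t$ acquires the phase $e^{2\pi\mathrm i\,ts_{j,e}(p)/q}$ under $D_f$. Hence $G^{-1}D_fG$ writes $s_{j,e}(p)$ into the counter exactly, and restores everything else. Apply $Z$ to the target if bit $l$ of the counter is one, which takes $o(n)$ gates. Then apply $G^{-1}D_f^{-1}G$. The number of layers is $O(\kappa n^c+\kappa n)+o(n)$, which is at most $n^c$ for small $\kappa$. ∎

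## Appendix B. Indistinguishability of the training states

The first proposition is a second-moment form of Assouad's argument.

**Proposition 2.** *Let $f$ be uniform in $\{\pm1\}^d$, and let a measurement of a state $\rho_f$ return $\hat f\in[-1,1]^d$. Suppose that $\frac12\|\rho_f-\rho_{f'}\|_1\le D$ whenever $f$ and $f'$ differ in one place. Then $\zeta=d^{-1}\sum_if_i\hat f_i$ satisfies $\mathbb P(\zeta\ge1/4)\le16(1/d+D)$.*

*Proof.* Fix $i\ne j$ and condition on all signs except $f_i$. The expectations of $f_j\hat f_i\hat f_j\in[-1,1]$ under $f_i=1$ and $f_i=-1$ differ by at most $2D$. Thus $\mathbb E[f_if_j\hat f_i\hat f_j]\le D$. Summing gives $\mathbb E\zeta^2\le1/d+D$, and Markov's inequality applies. ∎

**Proposition 3.** *For $r\in\{0,2\}$ and all $\theta$,*
$$\big\|\Phi_\pm^{(r)}(\theta)-(V*\Phi_\pm^{(r)})(\theta)\big\|_1\le Ck^{r/2}e^{-\omega^2/(16k)}.$$
*The left side is zero if $\omega\ge2k$.*

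*Proof.* Write $\Phi_\pm(\theta)=|v\rangle\langle v|$, where
$$v=e^{-i\theta J}|0^{2k}\rangle,\qquad J=\frac12\sum_{l\le k}Y_l\pm\frac12\sum_{l>k}Y_l .$$
In the state $v$, the observable $2J$ is distributed as a sum of $2k$ independent fair signs. Let $\Pi$ project onto $|J|\le\omega/2$. Hoeffding's inequality gives $\langle I-\Pi\rangle\le2e^{-\omega^2/(4k)}$. For $u\in\{0,1,2\}$, the moments of the sum and the Cauchy–Schwarz inequality give
$$\|J^uv\|\le Ck^{u/2},\qquad \|(I-\Pi)J^uv\|\le\langle J^{4u}\rangle^{1/4}\langle I-\Pi\rangle^{1/4}\le Ck^{u/2}e^{-\omega^2/(16k)} .$$

The derivative $\Phi_\pm^{(r)}$ is a combination of the operators $J^u|v\rangle\langle v|J^{r-u}$, with coefficients of total modulus $2^r$. Hence $\|\Phi^{(r)}_\pm\|_1\le Ck^{r/2}$, which settles the case $\omega=0$, and
$$\|\Phi_\pm^{(r)}-\Pi\Phi_\pm^{(r)}\Pi\|_1\le Ck^{r/2}e^{-\omega^2/(16k)} .$$
For $\omega>0$, the function $\Pi\Phi_\pm^{(r)}\Pi$ has all its frequencies in $[-\omega,\omega]$, so convolution with $V$ fixes it. The bound follows because $\int|V|\le K_0$. If $\omega\ge2k$, then $\Pi=I$. ∎

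## Appendix C. The surrogate loss and its minimization

Fix $U$ and a pair $(x,y)$. Put $t=\mathcal L(Ux,y)$ and $z=1-t^2$. Let $\Sigma_j$ be the operator $(U^\dagger\otimes I)\,\mathrm{SWAP}\,(U\otimes I)$ on the $j$-th copy of the pair. In the state $x^{\otimes k}\otimes y^{\otimes k}$, these commuting observables are independent signs of mean $z$.

For a polynomial $p(z)=\sum_{j\le k}a_jz^j$, define
$$\hat p=\sum_ja_j\Sigma_1\cdots\Sigma_j,\qquad |p|=\sum_j|a_j| .$$
Then $\langle\hat p\rangle=p(z)$ and $\|\hat p\|\le|p|$. The binomial series gives
$$t=\sum_{j\ge1}w_j(1-z^j),\qquad w_j=\Big|\binom{1/2}{j}\Big|=\Theta(j^{-3/2}). \tag{6}$$
Sampling one term of such a series, as in Theorem 4, is a standard Monte Carlo device [17].

If $p(1)=0$, then $\hat p$ vanishes when all the signs are $+1$. That event has probability $(\frac{1+z}2)^k\ge z^k$, so
$$\langle\hat p^2\rangle\le|p|^2(1-z^k). \tag{7}$$

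**Proposition 4.** *Let $1\le L\le k$ be integers, $h=(kL)^{-1/2}$ and $\gamma>0$. For every $U$ there is an observable $O_U$ such that, in every state $x^{\otimes k}\otimes y^{\otimes k}$,*
$$t-\gamma\le\langle O_U\rangle\le t+\frac{Ch}\gamma\min(h,t),\qquad \langle O_U^2\rangle\le\Gamma\langle O_U\rangle,\qquad\|O_U\|\le\Gamma .$$
*Here $\Gamma=C\big(1+9^L(k^{-1/2}+h^2/\gamma)\big)$, and $C$ is an absolute constant.*

*Proof.* We construct three polynomials of degree at most $k$. Each vanishes at $1$ and is nonnegative on $[0,1]$.

*Low powers.* Let $p_0=\sum_{j\le k}w_j(1-z^j)$. Then $0\le\hat p_0\le2I$, so $\langle\hat p_0^2\rangle\le2p_0$. Since $1-z^j\ge(j/k)(1-z^k)$, we also have
$$1-z^k\le C\sqrt k\,p_0 . \tag{8}$$

*High powers.* Let $\ell=\lfloor k/L\rfloor\ge k/(2L)$, and write $z^\ell=\cos\phi$ with $0\le\phi\le\pi/2$. Let $\mathsf T_l$ be the Chebyshev polynomials. Their recurrence gives $|\mathsf T_l|\le3^l$. If $Y_r$ is the absolute value of a sum of $r$ fair signs, then $z^{\ell r}=\mathbb E\,\mathsf T_{Y_r}(z^\ell)$. We truncate this identity as in Ref. [14]. Writing $j=r_j\ell+s_j$ with $0\le s_j<\ell$, put
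$$p_1=\sum_{j>k}w_j\Big(1-z^{s_j}+z^{s_j}\,\mathbb E\big[(1-\mathsf T_{Y_{r_j}}(z^\ell))\,\mathbf 1_{Y_{r_j}<L}\big]\Big).$$
Its degree is less than $\ell L\le k$, and $|p_1|\le C3^Lk^{-1/2}$.

Without the indicator, the bracket would equal $1-z^j$. Moreover, $0\le1-\mathsf T_l(z^\ell)\le2$ and $\mathbb P(Y_{r_j}\ge L)\le r_j/L^2\le2jh^2$. So the remainder $\varrho=t-p_0-p_1$ satisfies
$$0\le\varrho\le2\sum_jw_j\min(1,2jh^2)\le Ch,\qquad \varrho\le t. \tag{9}$$

*A correction term.* Let
$$p_2=\frac1L\sum_{l=1}^L\big(1-\mathsf T_l(z^\ell)\big)=\frac1L\sum_{l=1}^L(1-\cos l\phi),$$
so that $|p_2|\le C3^L$. We claim that $p_2=\Theta(\min(1,L^2\phi^2))$. The upper bound is immediate. If $L\phi\le2\pi$, the terms with $l\le\lceil L/2\rceil$ have $l\phi\le5\pi/4$ and contribute $\Omega(L^2\phi^2)$. If $L\phi>2\pi$, then $|\sum_l\cos l\phi|\le\pi/\phi\le L/2$, so $p_2\ge1/2$. This proves the claim.

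Since $\phi^2=\Theta(1-z^\ell)=\Theta(\min(1,\ell t^2))$, we obtain
$$p_2=\Theta\big(\min(1,t^2/h^2)\big),\qquad 1-z^k\le Cp_2 . \tag{10}$$

By (9) and (10), $\varrho^2\le C_1h^2p_2$ for a constant $C_1$. Set $\Lambda=C_1h^2/\gamma$ and
$$O_U=\hat p_0+\hat p_1+\Lambda\hat p_2 .$$
Then $\langle O_U\rangle\ge t-\varrho+\varrho^2/\gamma\ge t-\gamma$. Also $\langle O_U\rangle\le t+\Lambda p_2$, which gives the stated upper bound by (10). Finally, (7), (8) and (10) yield
$$\langle O_U^2\rangle\le3\big(\langle\hat p_0^2\rangle+\langle\hat p_1^2\rangle+\Lambda^2\langle\hat p_2^2\rangle\big)\le C\big(p_0+9^Lk^{-1/2}p_0+9^L\Lambda^2p_2\big)\le\Gamma\langle O_U\rangle .$$
The norm bound follows from $\|O_U\|\le2+|p_1|+\Lambda|p_2|$. ∎

The last proposition refines the selection bound of Ref. [7]. It uses Gibbs weights with the resolvent normalization of Ref. [15]. The analysis is a quantum version of the leave-one-out stability argument [16].

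**Proposition 5.** *Let $O_1,\dots,O_N$ be Hermitian matrices of norm at most one, and let $0<\beta\le1$. There is a measurement on $m$ copies of an unknown state whose outcome $\hat\imath$ satisfies, for every state $\rho$,*
$$\mathbb E\operatorname{tr}\rho O_{\hat\imath}\ \le\ \min_i\operatorname{tr}\rho O_i+\frac{1+\ln N}{\beta m}+2\beta\,\mathbb E\operatorname{tr}\rho O_{\hat\imath}^2 .$$

*Proof.* We add one copy for the analysis and switch it on gradually. For $s\in[0,1]$, define
$$H_i(s)=\sum_{l=1}^mO_i^{(l)}+s\,O_i^{(m+1)},\qquad X_s=\sum_i|i\rangle\otimes e^{-\beta H_i(s)/2},\qquad S_s=X_s^\dagger X_s .$$
Let $\psi$ purify $\rho^{\otimes(m+1)}$, and put $u_s(\lambda)=X_s(S_s+\lambda)^{-1}\psi$ for $\lambda>0$. For $x>0$, we have
$$\int_0^\infty\frac{x\,d\lambda}{(x+\lambda)^2}=1,\qquad \int_0^\infty\frac{x\ln\lambda\,d\lambda}{(x+\lambda)^2}=\ln x,\qquad \int_0^\infty\frac{\sqrt{x\lambda}\,d\lambda}{(x+\lambda)^2}=\frac\pi2 .$$
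The first identity shows that $u_s$ is a unit vector in $L^2(d\lambda)$. It also shows that the operators
$$\int_0^\infty(S_0+\lambda)^{-1}e^{-\beta H_i(0)}(S_0+\lambda)^{-1}\,d\lambda$$
form a measurement on the first $m$ copies. This is the measurement we use.

Put $\mathbf O=\sum_i|i\rangle\langle i|\otimes O_i^{(m+1)}$, $\mu(s)=\langle u_s,\mathbf Ou_s\rangle$ and $v(s)=\|\mathbf Ou_s\|^2$. At $s=0$ the extra copy is untouched, so
$$\mu(0)=\mathbb E\operatorname{tr}\rho O_{\hat\imath},\qquad v(0)=\mathbb E\operatorname{tr}\rho O_{\hat\imath}^2 .$$

*The value at $s=1$.* The observables $\lambda$ and $\mathbf H=\sum_i|i\rangle\langle i|\otimes H_i(1)$ commute, so they have a joint distribution in $u_1$. Operator concavity of the square root gives
$$X_1^\dagger e^{\beta\mathbf H/2}X_1=\sum_ie^{-\beta H_i(1)/2}\le\sqrt{NS_1}.$$
By the third identity, $\langle\lambda^{1/2}e^{\beta\mathbf H/2}\rangle\le\frac\pi2\sqrt N$. Jensen's inequality then gives
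$$\langle\ln\lambda\rangle+\beta\langle\mathbf H\rangle\le1+\ln N .$$
By the second identity and operator monotonicity of the logarithm, for every $i$,
$$\langle\ln\lambda\rangle=\langle\psi|\ln S_1|\psi\rangle\ge-\beta(m+1)\operatorname{tr}\rho O_i .$$
At $s=1$ the copies play symmetric roles, so $\langle\mathbf H\rangle=(m+1)\mu(1)$. Therefore
$$\mu(1)\le\min_i\operatorname{tr}\rho O_i+\frac{1+\ln N}{\beta m}. \tag{11}$$

*From $s=1$ to $s=0$.* The terms of $H_i(s)$ commute, so $\dot X_s=-\frac\beta2\mathbf OX_s$ and $\dot S_s=-\beta X_s^\dagger\mathbf OX_s$. Differentiating the resolvent gives
$$\dot u_s(\lambda)=\frac\beta2\,(2Q-I)\,\mathbf O\,u_s(\lambda),\qquad Q=X_s(S_s+\lambda)^{-1}X_s^\dagger .$$
This derivative also holds in $L^2$, since both sides are $O(1/(1+\lambda))$ uniformly in $s$. As $0\le Q\le I$, we get $\|\dot u_s\|\le\frac\beta2\sqrt{v(s)}$. Together with $\|\mathbf O\|\le1$, this implies $|\dot\mu|\le\beta v$ and $|\dot v|\le\beta v$. Hence $v(s)\le e^{\beta s}v(0)$, and
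$$\mu(0)\le\mu(1)+(e^\beta-1)\,v(0)\le\mu(1)+2\beta\,v(0).$$
Combining this with (11) proves the proposition. ∎
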